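# A Bézout Theorem for Deep Convolutional Neural Networks: Counting Linear Regions without Widths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical upper bounds on the number of linear regions of a deep ReLU network are products of powers of its widths. We prove that the widths of all intermediate layers can be replaced by their fan-ins. On a $k$-dimensional affine space of inputs, $k$ units at depth $J$ have at most $\prod_{j\le J}(2eq_j)^k$ regions, where $q_j$ is the fan-in of layer $j$. The number of regular solutions of $k$ network equations is at most a product of degrees, as in Bézout's theorem. It follows that one-channel downsampled convolutional networks on $\mathbb R^d$ with $N\ge\max\{2d,40\}$ free parameters have a maximal number of regions of order $2^{\Theta(dN)}$. It also follows that a formula built from $S$ affine functions on $\mathbb R^k$ by sums, maxima and minima has at most $S^{18k}$ pieces. Finally, for $N\ge d$ we bound the pseudo-dimension of these convolutional networks by $O(N^2)$ when the filter entries have $O(N)$ bits and all other parameters are real. For arbitrary real filters we obtain $O(N^2\sqrt{\log N})$, and the exact order remains open.

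*Keywords:* deep learning, convolutional neural networks, downsampling, linear regions, fan-in, pseudo-dimension

## 1 Introduction and Fan-in

A layer of a **deep convolutional neural network** (DCNN) may contain many units, but each unit reads only a few units of the layer below. An approximation theory for such networks was developed by Zhou [22, 23]. There every convolution widens the network, and downsampling is introduced in [23] to bring the widths back down.

This raises a basic question: how much can the additional units contribute? A DCNN with $J$ short filters has $O(J)$ hidden parameters but may have order $J^2$ units. The standard counting arguments charge every layer for its full width, so they allow these units to add greatly to the complexity of the output. We prove a bound in which the intermediate widths do not appear.

Let $\sigma(t)=\max\{0,t\}$. For a filter $w$ supported in $\{0,\dots,s\}$ and $v\in\mathbb R^D$, convolution and downsampling are given by
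$$
(w*v)_i=\sum_{l=1}^Dw_{i-l}v_l\quad(1\le i\le D+s),\qquad \mathcal D_mv=(v_{im})_{i=1}^{\lfloor D/m\rfloor}.
$$

**Definition 1.** A **downsampled DCNN** on $\mathbb R^d$ with filter lengths $s_j\in\mathbb N$ and scales $m_j\in\mathbb N$ is given by $h^{(0)}(x)=x$ and
$$
h^{(j)}(x)=\sigma\Big(\mathcal D_{m_j}\big(w^{(j)}*h^{(j-1)}(x)\big)-b^{(j)}\Big),\qquad j=1,\dots,J, \tag{1.1}
$$
where $w^{(j)}$ is supported in $\{0,\dots,s_j\}$. Its widths are $d_0=d$ and $d_j=\lfloor(d_{j-1}+s_j)/m_j\rfloor\ge1$. A layer with $m_j=1$ may be declared **restricted**, meaning that the bias entries with indices $s_j+1,\dots,d_{j-1}$ are tied to one value. The output functions are $c\cdot h^{(J)}$ with $c\in\mathbb R^{d_J}$. The **free parameters** are all $\sum_j(s_j+1)$ filter entries, the independent bias entries, and the entries of $c$.

The networks of [23] correspond to particular choices of the scales. Our main theorem uses neither the Toeplitz structure nor weight sharing, so we state it for a larger family.

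**Definition 2.** A **network in $k$ variables** with **fan-ins** $q_j\in\mathbb N$ and **ranks** $r_j\in\mathbb N$ has finitely many units in each layer. The units of layer $0$ are affine functions of $z\in\mathbb R^k$. A unit $u$ of layer $j\ge1$ has parents $v_1,\dots,v_{q_j}$ in layer $j-1$, not necessarily distinct, and
$$
u(z)=\max_{1\le i\le r_j}A_{u,i}\big(z,v_1(z),\dots,v_{q_j}(z)\big) \tag{1.2}
$$
with arbitrary affine functions $A_{u,i}$.

The **state** of $u$ at $z$ is the smallest maximizing index in (1.2). The **regions** of a collection of units are the classes of points at which these units and all their ancestors have the same states. The **degree** of layer $j$ is
$$
\delta_j=\prod_{i=1}^j e\,q_ir_i,\qquad \delta_0=1. \tag{1.3}
$$

**Remark 1.** For (1.1) we have $q_j=s_j+1$ and $r_j=2$. For a multi-channel ReLU layer in any spatial dimension, $q_j$ is the number of kernel positions times the number of input channels. Average pooling and max pooling have the form (1.2), and skip connections can be carried by units that copy a parent. The variable $z$ may describe the input, the biases, or both.

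This paper makes the following contributions.

1. We bound the numbers of regions and of regular solutions in terms of the degrees (1.3).
2. We determine the logarithm of the maximal number of regions of DCNNs with $N\ge\max\{2d,40\}$ free parameters, up to absolute constant factors.
3. We show that formulas of sums, maxima and minima have polynomially many pieces in every fixed dimension.
4. We improve the pseudo-dimension bounds for DCNNs and the resulting lower bounds for approximating smooth functions.

## 2 Main Results

### 2.1 Counting regions and solutions

Fixing the states of a unit $u$ and of its ancestors turns (1.2) into an affine function of $z$. We write $\nabla u(z)$ for the gradient of the affine function selected at $z$. A solution of a system $u_i(z)=y_i$, $i=1,\dots,k$, is **regular** if $\nabla u_1(z),\dots,\nabla u_k(z)$ are linearly independent. In the interior of a region this is the usual Jacobian condition.

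**Theorem 1.** *Consider a network in $k\ge1$ variables as in Definition 2, with arbitrary widths.*

*(i) The number of regions of any $m$ units of layer $J$ is at most*
$$
\binom{\max\{m,k\}}{k}\,\delta_J^{\,k}. \tag{2.1}
$$
*The regions are convex, and the $m$ units are affine on each of them.*

*(ii) Let $u_1,\dots,u_k$ be units of layers $j_1,\dots,j_k$, and let $y\in\mathbb R^k$. The system $u_i(z)=y_i$, $i=1,\dots,k$, has at most $\delta_{j_1}\delta_{j_2}\cdots\delta_{j_k}$ regular solutions.*

**Remark 2.** For ReLU networks of fan-in $q\ge2$ we have $\delta_J=(2eq)^J$. This base is optimal up to the factor $2e$. Indeed, $q$ ReLU units produce a zigzag with $q$ pieces, as in (3.2) below. Iterating it in each variable separately, as in [11, 16], gives $k$ equations at depth $J$ with at least $q^{k(J-1)}$ regular solutions.

By the regions of a DCNN we mean the regions of its last layer, with the input as variable.

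**Corollary 1.** *Let $E\subseteq\mathbb R^d$ be an affine subspace of dimension $k\ge1$. For a downsampled DCNN with $N$ free parameters, the number of regions meeting $E$ is at most*
$$
\binom{\max\{d_J,k\}}{k}\prod_{j=1}^J\big(2e(s_j+1)\big)^k\ \le\ 4^{kN}. \tag{2.2}
$$
*In particular, if $s_j\le s$, $d_J\le d$ and $J\le A\log_2d$, this number is at most $d^{\,k(1+A\log_2(2e(s+1)))}$.*

The last case covers the usual pyramid architectures, which halve the signal length after every few layers. On a subspace of fixed dimension they have polynomially many regions. For every output function $f$, the same bounds hold for the number of connected components of $\{x\in E:f(x)>0\}$, because this set meets each region in a convex set.

### 2.2 The number of regions of DCNNs

One-channel networks attain the exponent in Corollary 1 up to a constant factor.

**Theorem 2.** *Let $d\in\mathbb N$.*

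*(i) Let $R(d,s,J)$ be the maximal number of regions of a downsampled DCNN on $\mathbb R^d$ of depth $J$ with all filter lengths equal to $s$. If $s\ge2$ and $J\ge12d^2$, then*
$$
s^{dJ/4}\le R(d,s,J)\le s^{6dJ}.
$$

*(ii) Let $R_N(d)$ be the maximal number of regions of a downsampled DCNN on $\mathbb R^d$ with at most $N$ free parameters. If $N\ge\max\{2d,40\}$, then*
$$
2^{dN/400}\le R_N(d)\le 4^{dN}.
$$

A fully-connected ReLU network with $N$ parameters has at most $N$ units, hence at most $2^N$ regions, and $2^{cN}$ is attained [11, 16]. So convolution multiplies the exponent by a factor of order $d$. The growth of the widths with depth adds no further unbounded factor.

### 2.3 Formulas of sums, maxima and minima

A **formula of size $S$** on $\mathbb R^k$ is a binary tree with $S$ leaves. Its leaves carry affine functions, and its inner nodes carry $+$, $\max$ or $\min$. Its depth is unrestricted.

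**Theorem 3.** *For every formula of size $S$ on $\mathbb R^k$, there is a partition of $\mathbb R^k$ into at most $S^{18k}$ convex sets on each of which the formula is affine.*

**Remark 3.** Sums of absolute values of affine functions in general position show that the exponent cannot be smaller than $k$.

Theorem 3 applies to ReLU networks of any architecture. If $P$ directed paths end at the output, then unfolding the network and moving the weights to the leaves gives a formula of size $O(P)$.

It also applies to polytopes. Suppose a polytope in $\mathbb R^k$ is built from $S$ points by a tree of Minkowski sums and convex hulls of unions. Its support function is a formula of size $S$, so the polytope has at most $S^{18k}$ vertices.

### 2.4 Limits of approximation by DCNNs

Let $\mathcal H_N$ be the set of output functions of all downsampled DCNNs on $\mathbb R^d$ with at most $N$ free parameters. For a nonempty finite set $\Lambda\subset\mathbb R$, let $\mathcal H_N^\Lambda$ be the subset obtained with filter entries in $\Lambda$. Biases and output coefficients are arbitrary real numbers in both classes.

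The pseudo-dimension $\operatorname{Pdim}(\mathcal H)$ is the largest $n$ for which there are pairs $(x_i,y_i)_{i=1}^n$ such that $(\mathbf 1[f(x_i)>y_i])_{i=1}^n$ takes all $2^n$ values as $f$ runs over $\mathcal H$. Such pairs are said to be shattered. For $r\in\mathbb N$, set
$$
\mathcal E_r(\mathcal H)=\sup_{\|f\|_{W^r_\infty([0,1]^d)}\le1}\ \inf_{g\in\mathcal H}\|f-g\|_{C([0,1]^d)}.
$$

**Theorem 4.** *Let $N\ge\max\{d,4\}$. There are an absolute constant $C$ and a constant $c_{d,r}>0$ such that the following hold.*

*(i) $\operatorname{Pdim}(\mathcal H_N^\Lambda)\le CN(N+\log|\Lambda|)$. If $|\Lambda|\le2^N$, then $\mathcal E_r(\mathcal H_N^\Lambda)\ge c_{d,r}N^{-2r/d}$.*

*(ii) $\operatorname{Pdim}(\mathcal H_N)\le CN^2\sqrt{\log N}$, and $\mathcal E_r(\mathcal H_N)\ge c_{d,r}\big(N^2\sqrt{\log N}\big)^{-r/d}$.*

**Remark 4.** Part (ii) falls short of an exact order: we do not know whether $\sqrt{\log N}$ can be removed. Theorem 1 does not decide this, because the units are not piecewise affine in the filters of all layers jointly. Part (ii) has a separate proof.

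### 2.5 Comparison and Discussion

The study of linear regions of deep networks goes back to work such as [11]. The standard upper bound on a $k$-dimensional input space is
$$
\prod_{j=1}^J\ \sum_{i=0}^k\binom{d_j}{i}; \tag{2.3}
$$
see [13], the refinements for narrow layers in [14], and [18] for convolutional networks. For widths $d_j=d+js$ with $d$ and $s$ fixed, (2.3) is $\exp(\Theta(kJ\log J))$, whereas (2.2) is $\exp(O(kJ))$. For a pyramid with $k$ and $s$ fixed, (2.3) is $d^{\Theta(k\log d)}$, whereas (2.2) is $d^{O(k)}$. Much smaller counts hold on average for random networks [8]. Our bounds hold for every choice of parameters.

The ingredients of Theorem 1 have precedents. The use of Helly's theorem to find a few constraints that determine an optimum is standard [1]. Weibel [17] relates the faces of a Minkowski sum to those of its small subsums, and this idea is used for maxout networks in [12]. Our Lemma 1 is an inequality of that kind. The new step is to apply it at every layer, starting from the output, so that only $k$ units are followed at any time. Cole [5] used bounded fan-in and fan-out in a similar spirit to remove a logarithm from parametric search.

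For formulas of sums and maxima that describe polygons, a linear bound is known [6, 9]. Theorem 3 gives a polynomial bound in every fixed dimension and allows minima. Its proof uses Brent's balancing method [4].

The method of [3], applied to DCNNs in [10], gives a pseudo-dimension bound of order $N^2\log N$. Covering number bounds under constraints on the weights are given in [20]. The bound $O(N^2)$ of [7] applies when the number of operations is $O(N)$, while a DCNN may perform order $N^2$ operations. Our proof of Theorem 4(ii) uses the method of [7] inside blocks of layers and the method of [3] between blocks.

Fully-connected networks of width $25d+31$ and depth $L$ approximate the unit ball of $W^r_\infty([0,1]^d)$ with error $O(L^{-2r/d})$ [15, Theorem 1]; see also [21]. Such rates pass to DCNNs by [23, Theorem 2], as is done for example in [19]. Zhou [23, Remark 2] conjectured that DCNNs approximate some function classes faster than fully-connected networks. Theorem 4 shows that on these Sobolev balls, in fixed dimension, the saving in parameters is at most a factor $O((\log N)^{1/4})$. For filters with $N$ bits per entry it is at most a constant factor. The theorem makes no claim about other function classes.

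## 3 Analysis of Regions and Convolutions

### 3.1 Overlays of convex partitions

The **overlay** $\bigvee_i\mathcal P_i$ of several partitions consists of the nonempty intersections of one cell from each. We write $|\mathcal P|$ for the number of cells of $\mathcal P$.

**Lemma 1.** *Let $n\ge k\ge1$. Let $\mathcal P_1,\dots,\mathcal P_n$ be partitions of a convex set of dimension at most $k$, each into finitely many convex cells. Then*
$$
\Big|\bigvee_{i=1}^n\mathcal P_i\Big|\le\sum_{I\subseteq\{1,\dots,n\},\ |I|=k}\Big|\bigvee_{i\in I}\mathcal P_i\Big|. \tag{3.1}
$$

*Proof.* We may assume that the convex set lies in $\mathbb R^k$. Choose a finite set $F$ meeting every cell of the full overlay. For each cell $A$ of each $\mathcal P_i$, let $\widehat A$ be the convex hull of $A\cap F$. This is a compact convex subset of $A$.

Consider a cell $Q=A_1\cap\dots\cap A_n$ of the full overlay. The set $\widehat A_1\cap\dots\cap\widehat A_n$ is compact and convex, and it contains $Q\cap F\ne\emptyset$. Hence it has a unique point $z_Q$ of least Euclidean norm, and $z_Q\in Q$.

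We claim that for some $I$ with $|I|=k$, the point $z_Q$ is also the point of least norm of $\bigcap_{i\in I}\widehat A_i$. If $z_Q=0$, any $I$ will do. Otherwise let $B$ be the open ball of radius $|z_Q|$ about the origin. The convex sets $B,\widehat A_1,\dots,\widehat A_n$ have empty intersection. By Helly's theorem, some $k+1$ of them have empty intersection. One of these is $B$, since the other sets all contain $z_Q$. The remaining $k$ sets give the required $I$.

Fix such an $I$ for each $Q$, and assign to $Q$ the pair $\big(I,\bigcap_{i\in I}A_i\big)$. This pair determines the sets $\widehat A_i$ for $i\in I$. It therefore determines $z_Q$, and hence $Q$. So the assignment is injective, which proves (3.1). $\square$

**Lemma 2.** *The regions of any collection of units are convex. On each region, each of these units equals the affine function selected by the states.*

*Proof.* The regions of a collection form the overlay of the partitions of its members, so it suffices to treat one unit $u$. We use induction on its layer, the case of layer $0$ being trivial. On a region of the parents of $u$, all the expressions in (1.2) are affine in $z$. The state of $u$ is $i$ exactly when expression $i$ is strictly larger than the earlier expressions and at least as large as the later ones. These conditions define a convex subset, on which $u$ equals expression $i$. $\square$

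### 3.2 Folding by convolutions

For an integer $K\ge2$, put $t_i=(i-1)/K$, $a_1=K$, and $a_i=2K(-1)^{i-1}$ for $2\le i\le K$. The zigzag
$$
Z(u)=\sum_{i=1}^Ka_i\,\sigma(u-t_i) \tag{3.2}
$$
maps each interval $[t_i,t_i+1/K]$ affinely onto $[0,1]$. Two convolutional layers with one channel can apply $Z$ to many numbers at once.

**Lemma 3.** *Let $\alpha=4K+2$ and $L=2K(\alpha+4)$. There are two layers of the form (1.1), with filter length $K$, scale $1$ and constant bias vectors, that have the following property. Suppose the input equals $L+u_t$, with $u_t\in[0,1]$, at positions $p_t$ that are at least $2K+1$ apart, and vanishes elsewhere. Then the output equals $L+Z(u_t)$ at the positions $p_t+K$ and vanishes elsewhere.*

*Proof.* The first layer has bias $L$ and filter
$$
w_0=2,\qquad w_i=\frac{L}{L+t_i}\in[\tfrac12,1]\quad(1\le i\le K).
$$
The second has bias $(\alpha-1)L$ and filter
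$$
v_K=\alpha,\qquad v_{K-1}=K-2\alpha,\qquad v_{K-i}=a_i/w_i\quad(2\le i\le K).
$$
Both biases are positive, and the intervals $[p_t,p_t+2K]$ are disjoint. It therefore suffices to follow one entry $L+u$, whose position we call $0$.

The first layer produces
$$
y_0=L+2u,\qquad y_i=w_i\,\sigma(u-t_i)\in[0,1]\quad(1\le i\le K),
$$
and zeros elsewhere. Since $y_1=u$, we get $(v*y)_K=\alpha L+Z(u)$. So the second layer outputs $L+Z(u)$ at position $K$.

For $l\ne K$ we have $v_l\le4K$, and every entry of $v$ has absolute value at most $2\alpha$. Hence
$$
(v*y)_l\le4K(L+2)+2\alpha K=(\alpha-1)L,
$$
and the output at position $l$ is zero. $\square$

## 4 Counting Regions and Proving Theorems

### 4.1 The bounds without widths

*Proof of Theorem 1.* (i) Convexity and affinity follow from Lemma 2. Let $G_j$ be the maximal number of regions of a list of $k$ units of layer $j$, with repetitions allowed. Then $G_0=1$.

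The parents of $k$ units of layer $j$ form a list of $q_jk$ units of layer $j-1$. By Lemmas 1 and 2, this list has at most $\binom{q_jk}{k}G_{j-1}$ regions. The states of the $k$ units split each of these regions into at most $r_j^k$ parts. Since $\binom{qk}{k}\le(eq)^k$, we obtain
$$
G_j\le(e\,q_jr_j)^k\,G_{j-1}.
$$
Thus $G_J\le\delta_J^k$. This proves (2.1) for $m\le k$. For $m>k$, apply Lemma 1 once more.

(ii) We repeat the argument, using each equation to lower the dimension in the layers above it. Put $J=\max_ij_i$. For $0\le j\le J$, let $k_j\ge1$ be the number of indices $i$ with $j_i\ge j$. Let $B_j$ be the list of the other $k-k_j$ units $u_i$. Let $Y_j$ be the set of points at which the units in $B_j$ satisfy their equations and have linearly independent gradients. Then
$$
\mathbb R^k=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_J.
$$
Let $H_j$ be the maximum, over lists $V$ of $k_j$ units of layer $j$, of the number of regions of $V\cup B_j$ that meet $Y_j$. Then $H_0=1$.

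Fix $j\ge1$ and such a list $V$, and let $V'$ be the list of its $q_jk_j$ parents. Let $A$ be a region of $B_j$ that meets $Y_j$. The units in $B_j$ are affine on $A$ with constant, linearly independent gradients. So $A\cap Y_j$ is a convex set of dimension at most $k_j$.

Apply Lemma 1 on $A\cap Y_j$ to the partitions induced by the members of $V'$, and sum over $A$. This gives
$$
\#\{\text{regions of }V'\cup B_j\text{ meeting }Y_j\}\le\sum_I\#\{\text{regions of }I\cup B_j\text{ meeting }Y_j\},
$$
where $I$ runs over the $\binom{q_jk_j}{k_j}$ sublists of $V'$ of length $k_j$.

Each $I$, together with the units $u_i$ with $j_i=j-1$, is a list of $k_{j-1}$ units of layer $j-1$. The rest of $B_j$ is $B_{j-1}$, and $Y_j\subseteq Y_{j-1}$. So each term on the right is at most $H_{j-1}$. Taking the states of $V$ into account, we get
$$
H_j\le(e\,q_jr_j)^{k_j}H_{j-1}.
$$

Every regular solution lies in $Y_J$, and a region of $u_1,\dots,u_k$ contains at most one regular solution. Their number is therefore at most
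$$
H_J\le\prod_{j=1}^J(e\,q_jr_j)^{k_j}=\prod_{i=1}^k\delta_{j_i}.\qquad\square
$$

*Proof of Corollary 1.* Parametrize $E$ affinely by $\mathbb R^k$, and apply Theorem 1(i) with $q_j=s_j+1$, $r_j=2$ and $m=d_J$. The binomial coefficient is at most $2^{d_J}$, and $2et\le4^t$ for $t\ge2$. Since $d_J+\sum_j(s_j+1)\le N$, we obtain (2.2). For the last statement, bound the binomial coefficient by $d^k$. $\square$

### 4.2 DCNNs with many regions

*Proof of Theorem 2.* The upper bound in (ii) is (2.2). In (i) we have $d_J\le d+Js$ and
$$
\binom{d+Js}{d}\le(Js+1)^d\le(s+1)^{dJ}.
$$
So (2.2) gives $R(d,s,J)\le(2e(s+1)^2)^{dJ}\le s^{6dJ}$.

Both lower bounds rest on one observation. Consider a cube of inputs, affinely parametrized by $u\in[0,1]^\ell$. Suppose that on this cube the last layer contains the values $L+Z^{\circ n}(u_t)$ for $t=1,\dots,\ell$, where $Z^{\circ n}$ is the $n$-th iterate of $Z$. These values all equal $L+\frac12$ at exactly $K^{n\ell}$ points of the cube. If two of these points lay in one region, then by Lemma 2 the whole segment between them would consist of such points. Hence there are at least $K^{n\ell}$ regions.

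For (ii), take $K=2$, $n=\lfloor N/40\rfloor\ge N/80$ and $\ell=\lceil d/5\rceil$. Use inputs equal to $L+u_t$ at the positions $1,6,11,\dots$ and zero elsewhere. Apply the layers of Lemma 3 $n$ times, and declare all layers restricted. Each of the $2n$ layers has $3$ filter entries and at most $5$ independent biases, and the last width is $d+4n$. The number of free parameters is thus at most $20n+d\le N$. The number of regions is at least $2^{n\ell}\ge2^{dN/400}$.

For (i), take $K=s$ and inputs $x_t=L+u_t$ for $t=1,\dots,d$. We first move the coordinates apart. Put $p_t=(t-1)(2s+1)+1$. Let $W$ be the sequence equal to $1$ at the indices $p_td-t$ and zero elsewhere. Then $\mathcal D_d(W*x)$ equals $x_t$ at position $p_t$ and vanishes elsewhere.

By [23, Lemma 2], for $s\ge2$ a sequence supported in $\{0,\dots,M\}$ is a convolution of at most $\lceil M/(s-1)\rceil$ filters supported in $\{0,\dots,s\}$. Here we may take $M=(2s+1)d^2$. After adding identity filters, $W$ is a convolution of exactly $J_0=5d^2$ such filters. Use them in the first $J_0$ layers, with $m_{J_0}=d$ and all other scales equal to $1$.

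Choose the biases of the first $J_0-1$ layers successively as constant vectors so negative that all units are active on the input cube. Then $w^{(J_0)}*h^{(J_0-1)}(x)$ equals $W*x$ plus a constant vector. Choosing $b^{(J_0)}$ to cancel this constant gives $h^{(J_0)}(x)=\mathcal D_d(W*x)$ on the cube.

Now apply Lemma 3 $n=\lfloor(J-J_0)/2\rfloor$ times. If one layer remains, give it the identity filter and zero bias. Since $J\ge12d^2$, we have $n\ge(J-6d^2)/2\ge J/4$. The network has at least $s^{dn}\ge s^{dJ/4}$ regions. $\square$

### 4.3 Formulas

The next lemma adapts [4] and is proved in the appendix.

**Lemma 4.** *Every formula of size $S$ computes the same function as some formula of depth at most $3\log_{3/2}S$.*

*Proof of Theorem 3.* Take the formula given by Lemma 4. Write $\min\{a,b\}=-\max\{-a,-b\}$ and absorb the outer sign into the next node. Insert copying units so that all leaves lie in layer $0$. Up to sign, the formula is now one unit of a network with $q_j=r_j=2$. By Theorem 1(i), its number of regions is at most
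$$
(4e)^{3k\log_{3/2}S}\le S^{18k}.\qquad\square
$$

### 4.4 Pseudo-dimension and approximation

We use the following form of Warren's bound [2, Theorem 8.3]. If $P_1,\dots,P_M$ are polynomials of degree at most $D$ in $N\le M$ real variables, then $(\mathbf 1[P_i>0])_{i=1}^M$ takes at most $2(2eMD/N)^N$ values. For $D\le N$ this is at most
$$
(4eM)^N. \tag{4.1}
$$
We also need the following consequence of locality, proved in the appendix.

**Lemma 5.** *Let $T\in\mathbb N$ and $N\ge d$. The layers of a downsampled DCNN with at most $N$ free parameters can be divided into at most $1+3N/T$ blocks of consecutive layers, so that every unit has at most $3T^2$ ancestors in its own block.*

*Proof of Theorem 4.* A DCNN with at most $N$ free parameters has $J\le N/2$ layers. All its widths and scales are at most $d+\sum_js_j\le2N$. So it has at most $N^2$ hidden units. Its architecture consists of the depth, the numbers $s_j$ and $m_j$, and the choice of restricted layers. The number of architectures is at most
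$$
\sum_{J\le N/2}(4N^2)^J\le(2N)^{N+1}.
$$

Fix shattered pairs $(x_i,y_i)_{i=1}^n$, where we may assume $n\ge N$. We add dummy variables when needed, so that parameter vectors have length $N$. We shall use the elementary fact that $n\le a+b\log n$, with $a\ge0$ and $b\ge2$, implies $n\le C(a+b\log b)$.

*Finite sets of filter entries.* Fix an architecture and its filters; there are at most $|\Lambda|^N$ choices of filters. Run $n$ copies of the DCNN side by side, on the inputs $x_1,\dots,x_n$. With the biases as variables, they form one network in $N$ variables as in Definition 2. It has $\delta_J\le4^N$, and its last layer has at most $nN$ units. By Theorem 1(i), it has at most $(en)^N4^{N^2}$ regions.

On each region, the $n$ numbers $f(x_i)-y_i$ are polynomials of degree at most $2$ in the biases and output coefficients. By (4.1),
$$
2^n\le(2N)^{N+1}\,|\Lambda|^N\,(en)^N\,4^{N^2}\,(4en)^N.
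$$
Hence $n\le CN(N+\log|\Lambda|)$.

*Real filters.* Fix an architecture and apply Lemma 5 with $T=\lceil\sqrt{\log_2N}\,\rceil$. All free parameters are now variables. Suppose that the states of all units before some block have been fixed, for all $n$ inputs.

Consider one unit of this block and one input. Each choice of states for the ancestors of this unit within the block makes its pre-activation a polynomial of degree at most $J$ in the parameters. There are at most $2^{3T^2}$ such choices. Over all units of the block and all inputs we obtain at most
$$
M=nN^22^{3T^2}
$$
polynomials. Their signs determine all states in the block, layer by layer. So by (4.1), each block multiplies the number of possible state assignments by at most $(4eM)^N$.

Once all states are fixed, the numbers $f(x_i)-y_i$ are polynomials of degree at most $J+1\le N$. They contribute one more such factor. Thus
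$$
2^n\le(2N)^{N+1}(4eM)^{N(2+3N/T)}.
$$
Since $\log_2N\le T^2$ and $T\le N$, this gives $n\le CN^2T+C(N^2/T)\log n$. It follows that $n\le C'N^2\sqrt{\log N}$.

*Approximation.* We use the standard argument with bump functions. Let $\mathcal H$ have pseudo-dimension at most $V\ge1$, and put $\nu=\lfloor V^{1/d}\rfloor+1$. Let $x_1,\dots,x_{\nu^d}$ be the centres of the subcubes of $[0,1]^d$ of side $1/\nu$. Fix a smooth function $\varphi$ supported in $(-\frac12,\frac12)^d$ with $\varphi(0)=1$. For a constant $\gamma>0$ depending only on $d$ and $r$, all the functions
$$
\gamma\nu^{-r}\sum_i\pm\,\varphi\big(\nu(x-x_i)\big)
$$
lie in the unit ball of $W^r_\infty([0,1]^d)$.

If $\mathcal E_r(\mathcal H)<\gamma\nu^{-r}$, then $\mathcal H$ shatters the $\nu^d>V$ pairs $(x_i,0)$, which is impossible. Hence $\mathcal E_r(\mathcal H)\ge\gamma2^{-r}V^{-r/d}$. Inserting the two pseudo-dimension bounds completes the proof. $\square$

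## Appendix

*Proof of Lemma 4.* We use induction on $S$, the case $S=1$ being trivial. Let $S\ge2$. Starting at the root, move to a larger child until the subformula has at most $2S/3$ leaves. This subformula $g$ has more than $S/3$ leaves. Let $F[t]$ be the formula with $g$ replaced by a real variable $t$. It has at most $2S/3$ other leaves.

For fixed $z$, the map $t\mapsto F[t]$ is a composition of translations and of maxima and minima with constants. By induction along the path from $t$ to the root,
$$
F[t]=\min\{\max\{t+a,\,b\},\,c\}.
$$
Here $a$ is the sum of the subformulas attached to the $+$ nodes of this path, $b=F[-\infty]$ and $c=F[+\infty]$.

Substituting $\pm\infty$ for $t$ and simplifying only deletes parts of the tree. So $b$ is either identically $-\infty$ or a formula of size at most $2S/3$. Likewise $c$ is either identically $+\infty$ or such a formula, and $a$ is either an empty sum or such a formula. In each degenerate case we omit the corresponding operation.

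Applying the induction hypothesis to $g,a,b,c$ gives a formula for $F[g]$ of depth at most
$$
3+3\log_{3/2}(2S/3)=3\log_{3/2}S.\qquad\square
$$

*Proof of Lemma 5.* Call layer $j$ *heavy* if $m_j\ge2$ and $d_{j-1}+s_j>2T$. Downsampling at a heavy layer removes more than $T$ entries. The total number of entries removed in all layers is at most $d+\sum_js_j\le2N$. So there are at most $2N/T$ heavy layers.

Go through the layers in order. Layer $j$ opens a new block in any of three cases:

1. $j=1$;
2. layer $j$ is heavy;
3. $s_j$ plus the filter lengths of the non-opening layers of the current block exceeds $T$.

The sums that trigger the third case involve disjoint sets of layers, so this case occurs at most $N/T$ times. Hence there are at most $1+3N/T$ blocks. Within a block, the non-opening layers have total filter length at most $T$. In particular there are at most $T$ of them.

Let $u$ be a unit of layer $j$, in a block opened by layer $j_0$. Put $\ell_j=1$. For $j_0\le i<j$, let $\ell_i$ be the size of the shortest interval of indices containing the ancestors of $u$ in layer $i$.

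Consider $j_0<i\le j$. If $m_i=1$, then $\ell_{i-1}\le\ell_i+s_i$. If $m_i\ge2$, then layer $i$ is not heavy, so $\ell_{i-1}\le d_{i-1}\le2T$. It follows that $\ell_i\le3T$ for all $i$. Therefore $u$ has at most $3T(j-j_0)\le3T^2$ ancestors in its block. $\square$
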